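# Exact Intrinsic Filters in the Space of SPD Matrices: A Characterization of the Wishart–Beta Model

Claude

*Autonomous unpublished manuscript*

**Keywords:** Finite-dimensional filter; Kalman filter; Symmetric positive definite matrices; Wishart distribution; Symmetric cone

**Abstract.** We determine which time-homogeneous, $GL(n)$-invariant state space models on the space $P_n$ of $n\times n$ symmetric positive definite (SPD) matrices, $n\ge2$, admit an exact finite-dimensional filter. We assume that the observation density is positive and smooth with bounded derivatives, that the state noise is not a pure rescaling and has one finite determinant moment, and that either the state noise has a density or the initial law has a positive one. Then, up to a change of variable $X\mapsto(\det X)^\kappa X^{\pm1}$, the observation noise must be inverse Wishart and the state noise must be a scaled matrix beta with a matching parameter. No parametric form is assumed for the noises or the posterior. Under the same assumptions, among irreducible symmetric spaces of noncompact type and their products with a line, exactly the symmetric cones carry such a filter.

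## 1. Introduction

Covariance descriptors in video tracking, diffusion tensors and realized covariances of asset returns all take values in $P_n$. A change of units or coordinates acts on them by $X\mapsto gXg^t$, so it is natural to require a dynamic model for such data to be *intrinsic*, that is, invariant under this action of $GL(n)$.

In Euclidean space, the Kalman filter carries the whole posterior in a fixed number of parameters. Cheng and Vemuri [4] built an intrinsic model on $P_n$ with generalized normal noises and tracked an approximation of the posterior mode. They asked for a state noise and a parametric family of posteriors that the filter would reproduce exactly, and they left the intrinsic extension of the Kalman filter to $P_n$ as an open problem.

One solution can be found in work on stochastic volatility. Uhlig [15] and Windle and Carvalho [17] combined Wishart observations with matrix beta transitions, extending a scalar gamma–beta construction that goes back to Bather [1]. Their dynamics is very special, and [17] asks how to construct richer tractable models on curved spaces. The question is therefore whether any other intrinsic model can be filtered exactly.

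Earlier results do not decide this. Sawitzki [13] and Ferrante and Runggaldier [6] showed, under regularity conditions, that finite-dimensional filters in discrete time require exponential families, and Runggaldier and Spizzichino [12] gave sufficient conditions. However, finite-dimensional representations produce infinitely many invariant exponential families on $P_n$ [14]. In continuous time, Kang, Salmon and Yau [10] proved that estimation algebras are infinite-dimensional on closed manifolds, and on noncompact ones when an observation function has two critical points joined by a gradient line. Characterizations of the Wishart law, such as [3, 9], start from the linear structure of the cone. Here that structure has to be derived.

In this paper we prove that, under assumptions (A1)–(A3) below, the Wishart–beta model is the only solution up to an elementary change of variable. In particular, the model of [4] has no finite-dimensional filter. We also identify the geometric reason why a solution exists: $P_n$ is a symmetric cone. Under the same assumptions there is no solution on hyperbolic space or on the SPD matrices of determinant one.

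The proof uses the idea of Brockett and Clark [2] that a finite-dimensional filter represents a Lie algebra of operators by vector fields. Harmonic analysis turns our operators into weighted shifts, and the main new tool is a rigidity theorem for the Lie algebra they generate.

Section 2 describes the models, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs of the theorems are in the appendices.

## 2. The Intrinsic Filtering Problem on $P_n$

### 2.1. Harmonic Analysis on $P_n$

Throughout, $n\ge2$ and $\mathbb N=\{0,1,\dots\}$. We write $|X|=\det X$, $\tau(X)=\log|X|$ and $\mathbf 1=(1,\dots,1)$. Densities refer to the invariant measure $[dX]$. If $X=TT^t$ is the lower triangular Cholesky factorization, the *power functions* are
$$\Delta_s(X)=\prod_iT_{ii}^{2s_i},\qquad s\in\mathbb C^n .$$
Thus $\Delta_{e_1}=X_{11}$ and $\Delta_{t\mathbf 1}=|X|^t$.

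Let $U\in P_n$ be random with an $O(n)$-invariant law. Let $Q$ be the operator on measures induced by the transition $X\mapsto X^{1/2}UX^{1/2}$, and put $q(s)=E\Delta_s(U)$. We use four standard facts [5, 7, 8, 11].

**(F1)** $\int\Delta_s\,d(Qm)=q(s)\int\Delta_s\,dm$ whenever the integrals are positive or absolutely convergent.

**(F2)** With $\rho_i=(2i-n-1)/4$, the function $q(\rho+z)$ is symmetric in $z_1,\dots,z_n$. On $L^2(P_n)$, the Helgason–Fourier transform turns $Q$ into multiplication by the restriction of $q$ to $\rho+i\mathbb R^n$. This restriction determines the law of $U$. Invariant kernels commute.

**(F3)** If $\nu$ is a permutation of $\mu\in\mathbb R^n$, then $\Delta_\nu(X)\le\max_{k\in SO(n)}\Delta_\mu(kXk^t)$. This follows from Kostant's convexity theorem.

**(F4)** A finite-dimensional invariant space of smooth complex functions is spanned by the translates of the functions $\tau^j\Delta_\nu$ that it contains. With $\tau^j\Delta_\nu$ it contains $\tau^i\Delta_\nu$ for $i<j$. These $\nu$ satisfy $\nu_i-\nu_{i+1}\in\mathbb N$, and the translates of $\Delta_\nu$ span an irreducible space $V_\nu$ with
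$$\dim V_\nu=\prod_{i<j}\Big(1+\frac{2(\nu_i-\nu_j)}{j-i}\Big).\tag{2.1}$$
This combines highest weight theory, the Cartan–Helgason theorem and Weyl's dimension formula.

### 2.2. Intrinsic Dynamic Models

An *intrinsic model* has states
$$X_{k+1}=X_k^{1/2}U_kX_k^{1/2},$$
where the $U_k$ are independent copies of $U$, independent of $X_1$. Every invariant Markov kernel has this form. Given the states, the observations $Y_k\in P_n$ are independent with densities $f(X_k,\cdot)$, where $f(gXg^t,gYg^t)=f(X,Y)$. The drift $g$ and observation matrix $h$ of [4] are removed by acting on $X_k$ with $g^{-k}$ and on $Y_k$ with $g^{-k}h^{-1}$.

We assume the following.

**(A1)** $f$ is smooth and positive. It and each of its partial derivatives in $Y$ are bounded uniformly in $X$, locally uniformly in $Y$.

**(A2)** $U$ is not almost surely a scalar matrix, and $E|U|^\varepsilon<\infty$ for some real $\varepsilon\ne0$.

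**(A3)** Either $X_1$ has a positive density, or $U$ has a density.

Bayes' formula defines the posterior of $X_k$ for every sequence $(Y_1,\dots,Y_k)$.

**Definition 2.1.** The filter is *finite-dimensional* if there is a $D$ such that, for every $k$, the posterior depends on $(Y_1,\dots,Y_k)$ only through a continuous statistic with values in a $D$-dimensional manifold.

The statistic need not be recursive, smooth or equivariant. The definition covers every finitely parametrized family of posteriors whose parameter is updated continuously.

A *twist* is a map $\iota(X)=|X|^\kappa X^{\pm1}$ with $n\kappa\pm1\ne0$. Twists form a group. Applying one to both states and observations gives an intrinsic model with state noise $\iota(U)$. It preserves (A1)–(A3) and finite dimensionality.

### 2.3. The Wishart–Beta Model

Let $a,b>(n-1)/2$ and $c,\lambda>0$. In the *Wishart–beta model*, $U/c$ has density proportional to
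$$|Z|^a\,|I-Z|^{b-(n+1)/2},\qquad 0<Z<I,\tag{2.2}$$
and
$$f(X,Y)\propto|XY^{-1}|^b\exp\big(-\lambda\operatorname{tr}(XY^{-1})\big).\tag{2.3}$$
The same $b$ appears in both formulas. By the beta integral [5, Ch. VII],
$$E\Delta_s(U/c)=\text{const}\cdot\prod_i\frac{\Gamma(x_i)}{\Gamma(x_i+b)},\qquad x_i=s_i+a-\frac{i-1}2.\tag{2.4}$$

Let $W(a,\Theta)$ be the law with density proportional to $|X|^ae^{-\operatorname{tr}\Theta X}$. The mean of $\Delta_s$ under $W(a,I)$ is proportional to $\prod_i\Gamma(x_i)$. So (F1), (F2) and invariance give $QW(a+b,\Theta)=W(a,\Theta/c)$. If $X_1\sim W(a,\Theta_0/c)$, the posterior at time $k$ is therefore $W(a+b,\Theta_k)$, where
$$\Theta_k=\Theta_{k-1}/c+\lambda Y_k^{-1}.\tag{2.5}$$
This is the filter of [17], whose observation is our $Y_k^{-1}$.

## 3. Classification of Exact Intrinsic Filters

### 3.1. Main Results

The following theorem is proved in Appendix D.

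**Theorem 3.1.** *Let $n\ge2$. If an intrinsic model on $P_n$ satisfies (A1)–(A3) and has a finite-dimensional filter, then some twist transforms it into a Wishart–beta model. Conversely, every twisted Wishart–beta model, started from the corresponding twisted Wishart law, has a filter of dimension $n(n+1)/2$.*

The same question makes sense on other spaces. Let $M_0=G_0/K$ be an irreducible symmetric space of noncompact type, with $G_0$ the identity component of its isometry group. Take either $M=M_0$ and $G=G_0$, or $M=\mathbb R\times M_0$ and $G=\mathbb R\times G_0$.

An intrinsic model on $M$ consists of a $G$-invariant Markov kernel and a $G$-invariant observation density on $M$. Let $U$ be one step from the base point $o$, and let $\tau$ be the real coordinate, with $\tau=0$ if $M=M_0$. Assumption (A2) now says that the $M_0$-component of $U$ is not almost surely that of $o$, and that $Ee^{\varepsilon\tau(U)}<\infty$ for some $\varepsilon\neq0$. The next theorem is proved in Appendix E.

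**Theorem 3.2.** *The space $M$ carries an intrinsic model satisfying (A1)–(A3) with a finite-dimensional filter if and only if it is a symmetric cone. That is, $M$ must be a Lorentz cone or a cone of positive definite Hermitian matrices over the reals, the complex numbers, the quaternions or, in size three, the octonions.*

### 3.2. The Steps of the Proof

Let $L_Y$ denote multiplication by $f(\cdot,Y)$, and put $L=L_I$ and $\ell=\log f(\cdot,I)$. Let $V$ be the real span of the constants and of all first derivatives $\partial_Y\log f(\cdot,Y)$. It is an invariant space of functions of $X$.

Consider a smooth immersion $\sigma$ of a ball in $\mathbb R^d$ into the Banach space of finite signed measures, with positive measures as values. Write $T_u\sigma$ for the range of its derivative at $u$. We call $\sigma$ *saturated* if $v\sigma(u)\in T_u\sigma$ for all $u$ and all $v\in V$.

The next three theorems are proved in Appendices A, B and C.

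**Theorem 3.3.** *Assume (A1)–(A3) and a finite-dimensional filter. Then $\dim V<\infty$. Moreover, there is an immersion $\sigma$ with absolutely continuous values such that $(QL)^k\sigma$ is saturated for every $k\ge0$.*

Taking moments of saturated families leads to the following situation.

**Theorem 3.4.** *Let $\varphi_j$, $j\in\mathbb N$, be positive smooth functions on a ball in $\mathbb R^d$, and let $(r_j)$ be a strictly monotone real sequence. Suppose smooth vector fields $\xi,\eta$ satisfy*
$$\xi\varphi_j=\varphi_{j+1},\qquad\eta\varphi_j=r_j\varphi_{j+1}\qquad(j\in\mathbb N).$$
*Then $r_j$ is a Möbius function of $j$ for all large $j$.*

Möbius ratios of consecutive moments single out the gamma and beta laws. The last step recovers the linear structure of the cone.

**Theorem 3.5.** *Assume (A1)–(A3) and a finite-dimensional filter. Then $V$ contains some $\Delta_\mu$ with $\mu\in\mathbb R^n\setminus\mathbb R\mathbf 1$, $\sum_i\mu_i\ne0$ and $\dim V_\mu\le\dim P_n$.*

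## 4. Examples

Noise laws that depend only on Riemannian distance are symmetric under geodesic reflection. Such symmetry in either noise already rules out exact filtering.

**Corollary 4.1.** *Assume (A1)–(A3). If $U$ and $U^{-1}$ have the same law, or if $f(X,Y)=f(Y,X)$, then the filter is not finite-dimensional. This applies to the generalized normal model of [4] for all positive variances and all initial laws.*

*Proof.* In a twisted Wishart–beta model, $\log|U|$ is bounded on exactly one side and $f$ is not symmetric.

It remains to check (A1) for $f\propto\exp(-\operatorname{dist}^2(X,Y)/2\phi^2)$. For complex symmetric $Y$ with $\|Y^{-1}-I\|<1/2$, the eigenvalues of $X^{1/2}Y^{-1}X^{1/2}$ have argument at most $\pi/6$ in absolute value. Their moduli lie between $\lambda_{\min}(X)/2$ and $2\lambda_{\max}(X)$. Hence $\operatorname{dist}^2=\operatorname{tr}\log^2(X^{1/2}Y^{-1}X^{1/2})$ is holomorphic in $Y$ and is $O(1+\operatorname{dist}^2(X,I))$ there. Cauchy's estimates and invariance give (A1). ∎

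Theorem 3.2 gives further examples. Under (A1)–(A3), hyperbolic spaces and the SPD matrices of determinant one carry no finite-dimensional intrinsic filter. Adding a scale coordinate produces one for real hyperbolic space, but not for complex hyperbolic space of complex dimension at least two.

## 5. Discussion and Conclusion

Under (A1)–(A3), the problem of [4] has exactly one family of solutions up to twists. Its filter (2.5) is a discounted sum. Outside this family, a continuous filter with a bounded number of parameters, such as the mode tracker of [4], cannot determine the posterior at all times.

The condition that $U$ is not scalar cannot be dropped. If the shape $X/|X|^{1/n}$ is frozen, a scalar Kalman filter for $\tau$ can be combined with a static exponential family for the shape.

We have not classified the initial laws that give a finite-dimensional filter in the Wishart–beta model. Time-varying noises and singular observations, such as the rank-one observations of [15], are also outside our theorems.

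## Appendix A. Proof of Theorem 3.3

We first show that prediction is injective.

**Lemma A.1.** *If $E|U|^\varepsilon<\infty$ for some $\varepsilon\ne0$, then $Q$ is injective on finite signed measures.*

*Proof.* The function $t\mapsto E|U|^{it}$ is the boundary value of a nonzero bounded holomorphic function on a strip, so it is nonzero for almost every real $t$. Fix such a $t$.

By (F2) and Hölder's inequality, $z\mapsto q(\rho+z+it\mathbf 1)$ is defined and continuous when $\sum z_i=0$ and $\operatorname{Re}z$ lies in the convex hull of the permutations of $\rho$. It is holomorphic inside this tube and nonzero at $z=-\rho$. Hence $q\ne0$ almost everywhere on $\rho+i\mathbb R^n$, and $Q$ is injective on $L^2$.

If $Qm=0$, smooth $m$ with a continuous, compactly supported invariant kernel. The result has an $L^2$ density and is killed by $Q$, so it vanishes. An approximate identity gives $m=0$. ∎

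*Proof of Theorem 3.3.* Let $\pi$ be the law of $X_1$. By (A1), the maps
$$\Phi_k(t,Y_1,\dots,Y_k)=e^t\,QL_{Y_k}\cdots QL_{Y_1}\pi$$
are smooth. Their ranks are at most $D+1$. Otherwise the posterior, and hence the statistic, would be injective on a $(D+1)$-dimensional disc, contrary to invariance of domain.

Let $d$ be the largest rank that occurs. Each $QL_Y$ is injective, so this rank occurs for every large $k_0$. Restrict $\Phi_{k_0}$ to a $d$-dimensional ball on which it is an immersion, and call the result $\sigma$. Its values are equivalent to the law of $X_{k_0+1}$, so they are absolutely continuous.

Put $\sigma_k=(QL)^k\sigma$. The map $(t,u,Y)\mapsto e^tQL_Y\sigma_k(u)$ has rank at most $d$, and its $u$-derivatives already span $d$ dimensions. Its $t$- and $Y$-derivatives therefore lie in their span. Cancelling $Q$ and dividing by $f(\cdot,Y)$ gives $V\sigma_k(u)\subset T_u\sigma_k$.

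Suppose $\dim V>d$. Then the restriction of $V$ to some ball has dimension greater than $d$, and by invariance so does its restriction to every ball of that radius. This contradicts saturation once the support of $X_{k_0+1}$ contains such a ball. That is immediate if $X_1$ has a positive density.

If instead $U$ has a density, the set $A=\{g:gg^t\in\operatorname{supp}U\}$ is $O(n)$-bi-invariant and has positive Haar measure. So $A^2$ has interior. Its interior contains a positive diagonal matrix together with all its permutations, and their product is scalar. Some power of $A$ therefore contains a scalar multiple of a neighborhood of $I$. Taking further powers shows that the support of $X_{k_0+1}$ contains arbitrarily large balls as $k_0\to\infty$. ∎

Choose a basis $v_i$ of $V$ containing $1$, and put $N=\sum|v_i|$.

**Lemma A.2.** *Let $\sigma$ be any saturated family. Locally in $u$, and for small $\theta\in V$,*
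$$e^\theta\sigma(u)=\sigma(\chi_\theta(u)),$$
*where $\chi_\theta$ is a local diffeomorphism depending smoothly on $\theta$. Locally in $u$, there is an $\varepsilon>0$ for which $\sigma(u)$ and each of its derivatives have bounded absolute $e^{\varepsilon N}$-moments.*

*Proof.* Saturation gives a smooth vector field $\xi_\theta$, linear in $\theta$, with $\xi_\theta\sigma=\theta\sigma$. Along its flow, $\sigma$ solves $\dot m=\theta m$. On each compact subset of $P_n$ this equation has the unique solution $e^{t\theta}m(0)$. Take $\chi_\theta$ to be the time-one map.

Choosing $\theta=2\varepsilon\sum\pm v_i$ bounds $\int e^{2\varepsilon N}d\sigma(u)$. So the restriction of $\sigma$ to $\{j\le N<j+1\}$ has $C^0$ norm $O(e^{-2\varepsilon j})$ in $u$, while its $C^{2p}$ norm is bounded independently of $j$. By interpolation, its $C^p$ norm on a smaller ball is $O(e^{-\varepsilon j})$. Sum over $j$ and decrease $\varepsilon$. ∎

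This justifies the differentiations under integral signs below.

We also use the following *bracket principle*. Let $\varphi(u)$ be a smooth family of functions or sequences. Call a linear operator $A$ that commutes with $u$-derivatives *tangent* if $A\varphi=\xi\varphi$ for a smooth complex vector field $\xi$. If $A'\varphi=\xi'\varphi$ as well, then $[A,A']\varphi=[\xi',\xi]\varphi$. So tangent operators form a Lie algebra, and for fixed $u$ the elements $A\varphi(u)$ span at most $d$ dimensions.

## Appendix B. Proof of Theorem 3.4

We identify sequences that agree for large $j$. Let $S$ be the shift, so that $(pS^m\varphi)_j=p_j\varphi_{j+m}$. Put $(\delta_mp)_j=p_{j+m}-p_j$ and $\delta=\delta_1$. Then
$$[pS^m,p'S^l]=(p_jp'_{j+m}-p'_jp_{j+l})_j\,S^{m+l}.\tag{B.1}$$
Let $\mathfrak L=\bigoplus_m\mathfrak L_m$ be the complex Lie algebra generated by $S$ and $rS$, graded by the power of $S$. Since $\varphi_j>0$, the bracket principle gives
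$$\dim\mathfrak L_m\le d\quad\text{for all }m.\tag{B.2}$$

**Step 1: A linear recurrence.** We have $\mathfrak L_2\ne0$. Suppose that
$$\operatorname{ad}((x+yr)S):\mathfrak L_m\to\mathfrak L_{m+1}$$
were injective for all $m\ge2$ and all $(x,y)\in\mathbb C^2\setminus\{0\}$. Every complex pencil of square matrices has a singular member, so the dimensions would increase strictly. This contradicts (B.2).

Hence some $\omega S$, with $\omega=x+yr\neq0$, commutes with a nonzero element of some $\mathfrak L_m$, $m\ge2$. As $r$ is injective, $\omega_j\ne0$ for large $j$. Conjugation by the partial products of $\omega$ carries $\omega S$ to $S$. It carries $\mathfrak L$ to the algebra generated by $S$ and $wS$, where $w=r$ if $y=0$ and $w=1/\omega$ otherwise. We work in this algebra from now on. It suffices to prove that $w_j$ is affine in $j$.

An element commuting with $S$ has a constant coefficient, so $S^m\in\mathfrak L$. The $d+1$ elements
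$$(\delta^{m(d-i)}\delta_m^iw)\,S^{md+1},\qquad0\le i\le d,$$
belong to $\mathfrak L$ and are linearly dependent. The polynomials $(z-1)^{m(d-i)}(z^m-1)^i$ vanish to different orders at $1$, because $m\ge2$. So $w$ satisfies a nontrivial linear recurrence. For large $j$,
$$w_j=\sum_iP_i(j)\,g_i^j,$$
with nonzero polynomials $P_i$ and distinct bases $g_i\in\mathbb C^\times$.

**Step 2: All bases are roots of unity.** Let $\Gamma$ be the group generated by the $g_i$, and let $J$ be the order of its torsion subgroup. The group $\Gamma^J$ of $J$-th powers is free abelian. Give it a total order compatible with multiplication.

The elements $A_h=(\delta^{Jh-1}w)S^{Jh}$ of $\mathfrak L$ preserve residue classes modulo $J$. On a class $j=j_0+Jl$, each is a shift of $l$ by $h$, with a coefficient that is an exponential polynomial in $l$ with bases in $\Gamma^J$.

Suppose some $g_i$ is not a root of unity. Differencing does not remove it, so every $A_h$ has a base other than $1$ on some class. Reverse the order if necessary. By the pigeonhole principle, there are $h_1\ne h_2$ and a class on which $A_{h_1}$ and $A_{h_2}$ have the same largest base $g\ne1$.

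Consider two operators on this class with shifts $h,h'$ and largest bases $g^i,g^{i'}$. By (B.1), the leading term of their bracket is the product of their leading terms times $g^{i'h}-g^{ih'}$. This factor is nonzero unless $(i,h)$ and $(i',h')$ are parallel. Consequently, for $i_2\ge1$,
$$\operatorname{ad}(A_{h_1})^{i_1}\operatorname{ad}(A_{h_2})^{i_2}A_{h_1}$$
has largest base $g^{1+i_1+i_2}$. The choices $(i_1,i_2)=(th_2,\,1+(d-t)h_1)$, $0\le t\le d$, give $d+1$ elements of one degree with distinct largest bases. This contradicts (B.2).

**Step 3: $w$ is a polynomial.** Now $w_j=\sum_{i\le e}c_i(j)j^i$, with periodic $c_i$ and $c_e\ne0$. Since $w$ is injective, $e\ge1$ and $w$ is unbounded. Since $r$ is monotone, $w$ has a limit on the Riemann sphere, which must be $\infty$. If $y\ne0$, it follows that $-x/y=\lim r_j$ is real.

In either case a nonzero multiple of $w$ is real and eventually monotone. This forces $c_e$ to be constant, since otherwise the differences would keep changing sign. Normalize $c_e=1$.

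Suppose some $c_i$ is nonconstant, and take the largest such $i$. For $M>e$, the sequence $\delta^Mw$ has leading term $(\delta^Mc_i)j^i$. Its coefficient is nonconstant, because the difference of a nonconstant periodic sequence is nonzero and has mean zero.

By (B.1), $\operatorname{ad}(wS)$ changes a leading term $c(j)j^h$, with $c$ periodic and nonconstant, into $(\delta c)(j)j^{h+e}$. For $M>d+e$, the elements
$$\operatorname{ad}(wS)^l\operatorname{ad}(S)^{M-l}(wS),\qquad0\le l\le d,$$
therefore have coefficients of distinct degrees $i+le$. This contradicts (B.2).

**Step 4: The degree is one.** Suppose $e\ge2$. If $p$ is a polynomial of degree $h$, the coefficient of $[wS,pS^m]$ has degree $h+e-1$ unless $h=me$. By induction, the coefficient of $\operatorname{ad}(wS)^iS$ has degree $i(e-1)$. The elements
$$\operatorname{ad}(S)^l\operatorname{ad}(wS)^{2d-l}S,\qquad0\le l\le d,$$
thus have coefficients of distinct degrees $(2d-l)(e-1)-l\ge0$. This again contradicts (B.2). Hence $e=1$. ∎

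## Appendix C. Proof of Theorem 3.5

Fix $\sigma$ as in Theorem 3.3. Integration along a path shows that $\log f(\cdot,Y)-\ell\in V$. So $V'=V+\mathbb R\ell$ is invariant, and the action on $V'/V$ is trivial. We need four lemmas.

**Lemma C.1.** *The space $V$ contains some $\Delta_\mu$ with $\mu\in\mathbb R^n\setminus\mathbb R\mathbf 1$.*

*Proof.* On diagonal matrices,
$$\ell(e^{\operatorname{diag}x})=\sum_\nu p_\nu\Big(\sum_ix_i\Big)e^{\nu\cdot x},$$
with nonzero polynomials $p_\nu$ and weights $\nu$ of $V'_{\mathbb C}$ satisfying $\operatorname{Im}\nu\in\mathbb R\mathbf 1$. This holds because the positive diagonal subgroup of $SL(n)$ acts diagonalizably with real weights.

If all $\nu$ were in $\mathbb C\mathbf 1$, the $O(n)$-invariant function $\ell$ would depend only on $\tau$. Then $f(I,\cdot)$ would not be integrable. So the convex hull of $0$ and the points $\operatorname{Re}\nu$ has a vertex $\nu_0\notin\mathbb R\mathbf 1$.

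Choose $x$, with $\sum x_i\ne0$, whose inner product is uniquely maximized on this hull at $\nu_0$. Then $\nu_0\cdot x>0$, and as $t\to\infty$,
$$\ell(e^{t\operatorname{diag}x})=t^pe^{t\nu_0\cdot x}(F(t)+o(1)),$$
where $F$ is a nonzero real trigonometric polynomial. Since $\ell$ is bounded above, almost periodicity gives $F\le0$. Thus $F$ has nonzero mean, and $\nu_0$ is itself a weight.

It follows that $V'_{\mathbb C}$ has a summand of nontrivial $SL(n)$-type on which dilations have a single, real exponent. This summand lies in $V_{\mathbb C}$. Apply (F4) to it. ∎

From now on $\mu$ is any such vector. Let $C$ be the closed convex cone generated by its permutations. By (F3), each $\Delta_s$ with $s\in C$ is bounded by a multiple of a power of $N$. Lemma A.2 for $QL\sigma$, together with (F1), shows that $q<\infty$ on $C$.

For $s\in C$, let $\mathbb P_s$ be the law of $U$ weighted by $\Delta_s/q(s)$, and put $r(s)=q(s+\mu)/q(s)$.

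**Lemma C.2.** *Either $\Delta_\mu(U)$ has a gamma law under every $\mathbb P_s$, $s\in C$, or there is a constant $c>0$ such that $\Delta_\mu(U)/c$ has a law $\mathrm{Beta}(\alpha(s),\beta(s))$ under every $\mathbb P_s$. Moreover, $\sum_i\mu_i\ne0$.*

*Proof.* The variable $\Delta_\mu(U)$ is not constant. Otherwise, by invariance and continuity, $\Delta_\mu(kUk^t)$ would almost surely be independent of $k\in SO(n)$. The inner product of $\mu$ with the log-eigenvalues of $U$ would then be independent of their order, which forces $U$ to be scalar.

By the Cauchy–Schwarz inequality, $r_j=r(s+j\mu)$ is therefore strictly increasing. Put $\varphi_j(u)=\int\Delta_{s+j\mu}\,d(L\sigma(u))$. Saturation of $L\sigma$ gives $\xi\varphi_j=\varphi_{j+1}$. Saturation of $QL\sigma$ and (F1) give $\eta\varphi_j=r_j\varphi_{j+1}$. By Theorem 3.4, for large $j$,
$$r_j=c(j+\alpha)\qquad\text{or}\qquad r_j=c\,\frac{j+\alpha}{j+\alpha+\beta},$$
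with $c,\beta>0$.

For large $j_0$, the moments of $\Delta_\mu(U)$ under $\mathbb P_{s+j_0\mu}$ are thus those of a gamma or scaled beta law, and they determine that law. Removing the weight $\Delta_\mu^{j_0}$ gives a law of the same kind under $\mathbb P_s$, with $\alpha>0$ by integrability. The laws $\mathbb P_s$ are equivalent, so the kind and the upper endpoint do not depend on $s$.

Taking $s=0$ gives
$$q(-t\mu)=\infty\quad\text{for large }t.\tag{C.1}$$
If $\sum\mu_i=0$, the permutations of $\mu$ sum to zero. Then $-\mu\in C$, contradicting (C.1). ∎

After the twist $X\mapsto|X|^{-2/n}X$ if necessary, we may assume $\sum\mu_i>0$. Then $\mathbf 1$ is an interior point of $C$.

**Lemma C.3.** *We have $\tau\notin V$, and $\ell=b\tau+\theta_0$ for some $b\in\mathbb R$ and $\theta_0\in V$.*

*Proof.* Suppose $\tau\in V$. For $t>0$, put
$$\varphi(u,t)=\int|X|^t\,d(L\sigma(u)),\qquad F(t)=\frac d{dt}\log q(t\mathbf 1).$$
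Saturation of $L\sigma$ and $QL\sigma$ shows that $\partial_t$ and $\partial_t+F$ are tangent. By the bracket principle, $F,F',F'',\dots$ span a finite-dimensional space. So $\log q(t\mathbf 1)$ extends to an entire function.

The Laplace transform of a positive measure is singular at any finite endpoint of its interval of convergence [16]. Hence $q<\infty$ on $\mathbb R\mathbf 1$. By convexity, $q<\infty$ on $C+\mathbb R\mathbf 1=\mathbb R^n$, contradicting (C.1).

The summand of $V'$ on which $SL(n)$ acts trivially and dilations act unipotently consists of polynomials in $\tau$. It maps onto $V'/V$. Thus $\ell\in P(\tau)+V$ for a polynomial $P$, and $P^{(j)}(\tau)\in V$ for all $j\ge1$. Since $\tau\notin V$, the degree of $P$ is at most one. ∎

We say that $s$ is *far out* if $s\in R\mathbf 1+C$, with $R$ large enough for the finitely many shifts under consideration. Define
$$\varphi(u,s)=\int\Delta_s\,d\sigma(u),\qquad q_k(s)=\prod_{j=1}^kq(s-jb\mathbf 1),\qquad R_k^\nu(s)=\frac{q_k(s+\nu)}{q_k(s)}.$$
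Let $\partial$ denote differentiation in $s$ along $\mathbf 1$.

**Lemma C.4.** *If $\tau^p\Delta_\nu\in V_{\mathbb C}$, then for each $k\ge0$ there is a smooth complex vector field $\xi_k$, real when $\nu$ is real, such that for $s$ far out,*
$$\partial^p(q_k\varphi)(u,s+\nu)=q_k(s)\,\xi_k\varphi(u,s).\tag{C.2}$$
*In particular, any $d+1$ of the functions $R_k^\nu$ are linearly dependent. The gamma case of Lemma C.2 does not occur.*

*Proof.* Put $\Psi_t=Qe^{b\tau+t\theta_0}$, so that $\Psi_1=QL$. Fix $k$, $u$ and $v\in V$. For real $t$ near $1$, repeated use of Lemma A.2 shows that $\Psi_t^k\sigma$ is locally a reparametrization of $(QL)^k\sigma$. So the $d+1$ measures
$$v\Psi_t^k\sigma(u),\quad\Psi_t^k\partial_{u_1}\sigma(u),\ \dots,\ \Psi_t^k\partial_{u_d}\sigma(u)\tag{C.3}$$
are linearly dependent.

Pair them with compactly supported continuous functions. The resulting path integrals converge absolutely at $t=1$, since $f(\cdot,I)$ is bounded. They also converge absolutely at $t=0$: bound the test function by a multiple of $|X|^R$, with $R$ large, and use (F1). Since $e^{tx}\le1+e^x$ for $0\le t\le1$, these integrals are holomorphic for $0<\operatorname{Re}t<1$ and continuous on the closed strip.

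Every $(d+1)\times(d+1)$ determinant of such pairings vanishes for real $t$ near $1$, and hence at $t=0$. So (C.3) is still dependent at $t=0$.

Its last $d$ members are independent there. Indeed,
$$|X|^R\Psi_0^km=Q_RQ_{R+b}\cdots Q_{R+(k-1)b}\big(|X|^{R+kb}m\big),$$
where $Q_R$ is $Q$ weighted by $|U|^R$, and Lemma A.1 applies to each factor for large $R$. Therefore $v\Psi_0^k\sigma=\Psi_0^k(\xi_k\sigma)$ for a smooth vector field $\xi_k$. This extends linearly to $V_{\mathbb C}$.

By (F1), $\int\Delta_{s-kb\mathbf 1}\,d(\Psi_0^k\sigma(u))=q_k(s)\varphi(u,s)$. Taking $v=\tau^p\Delta_\nu$ gives (C.2). For $p=0$ it reads
$$R_k^\nu(s)\,\varphi(u,s+\nu)=\xi_k\varphi(u,s).\tag{C.4}$$
As $\varphi(u,\cdot)$ is analytic and not identically zero, the dependence follows.

Finally, $R_k^\mu(s)=\prod_{j=1}^kr(s-jb\mathbf 1)$. In the gamma case, $R_k^\mu(s+t\mu)$ would be a polynomial of degree exactly $k$ in $t$. These polynomials are independent, a contradiction. ∎

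*Proof of Theorem 3.5.* It remains to bound $\dim V_\mu$. Let $E$ be the space of real functions in $V_\mu$, and let $\operatorname{ev}(X)\in E^*$ be evaluation at $X$. Let $Z\subset E^*_{\mathbb C}$ be the Zariski closure of $\operatorname{ev}(P_n)$. The image of $\operatorname{ev}$ lies in the cone over the $SL(n,\mathbb C)$-orbit of an $SO(n,\mathbb C)$-fixed vector. So $\dim Z\le\dim P_n$.

Suppose $\dim E>\dim P_n$. We first claim that for every nonzero $y\in E^*_{\mathbb C}$,
$$\{X:y+\operatorname{ev}(X)\in Z\}\ \text{is a null set.}\tag{C.5}$$
Otherwise this real analytic set is all of $P_n$, and $y+Z\subset Z$. Iterating and taking Zariski closures gives $\mathbb Cy+Z\subset Z$. The vectors with this property form an invariant subspace. By irreducibility it is the whole space, contradicting $\dim Z<\dim E$.

Fix $u$ and put $m=L\sigma(u)$. By Lemma A.2 and saturation of $QL\sigma$, for small $\theta\in E$,
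$$\Delta_\mu\,Q(e^\theta m)=Q(e^\theta\zeta(\theta)),\tag{C.6}$$
where $\zeta$ is smooth with values in the fixed space $T_u(L\sigma)$. Write its density as $\sum_{i=1}^da_i(\theta)f_i(X)$.

Let $P$ be a real polynomial vanishing on $Z$. Then $P(\partial_\theta)e^{\theta(X)}=0$. Apply $P(\partial_\theta)$ to (C.6), use Lemma A.1, and take Taylor series at $\theta=0$. For almost every $X$, the formal series $a_X=\sum_if_i(X)a_i$ then satisfies
$$P(\partial_\theta+\operatorname{ev}(X))\,a_X=0$$
for all such $P$.

Let $\mathcal N$ be the $\mathbb C[\partial_\theta]$-module generated by the Taylor series of the $a_i$. It is finitely generated, so it has finitely many associated primes. Each irreducible component of the zero set of the annihilator of $a_X$ is the variety of one of these primes, and it lies in $Z-\operatorname{ev}(X)$.

Choose a nonzero point on each of these finitely many varieties other than $\{0\}$, and apply (C.5). For almost every $X$, the zero set is contained in $\{0\}$. By the Nullstellensatz, $a_X$ is then a polynomial. The polynomials in $\mathcal N$ form a finitely generated submodule, so their degrees are bounded. Thus the Taylor series of $\zeta$ is a polynomial.

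Now put $\varphi_j=\int\Delta_{j\mu}\,dm$, $r_j=r(j\mu)$ and $\hat\zeta(t)_j=\int\Delta_{j\mu}\,d\zeta(t\Delta_\mu)$. Integrating $\Delta_{j\mu}$ against (C.6) gives $rSe^{tS}\varphi=e^{tS}\hat\zeta(t)$. As formal series in $t$,
$$\hat\zeta(t)=e^{-tS}\,rS\,e^{tS}\varphi=\sum_{l\ge0}\frac{(-t)^l}{l!}(\delta^lr)S^{l+1}\varphi .$$
So $\delta^lr=0$ for large $l$, and $r_j$ is a polynomial in $j$. But in the beta case $r_j$ is bounded and nonconstant. This contradiction proves the theorem. ∎

## Appendix D. Proof of Theorem 3.1

The converse was shown in Section 2.3. Assume that the filter is finite-dimensional.

**Step 1: The twist.** Take $\mu$ from Theorem 3.5. Formula (2.1) is strictly increasing in each difference $\mu_i-\mu_{i+1}$. If the $p$-th difference is $1$ and the others are $0$, it equals
$$\frac1{n+1}\binom{n+1}p\binom{n+1}{p+1}.$$
This is $n(n+1)/2$ for $p=1$ and $p=n-1$, and is larger otherwise. Hence $\Delta_\mu$ is $|X|^\kappa X_{11}$ or $|X|^\kappa(X^{-1})_{nn}$. Since $\sum\mu_i\ne0$, it is a diagonal entry of a twist.

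After this twist, $V$ contains all entries $X_{ij}$. We apply Lemmas C.2–C.4 with $\mu=e_1$, so that $C=[0,\infty)^n$. Replacing $(X_k,Y_k)$ by $(c^{-k}X_k,c^{-k}Y_k)$ divides $U$ by $c$ and leaves $f$ unchanged. We may therefore assume
$$U_{11}\sim\mathrm{Beta}(\alpha(s),\beta(s))\quad\text{under }\mathbb P_s.$$
The parameters are rational functions of the first two moments, so they are analytic inside $C$. Also $\alpha(s+te_1)=\alpha(s)+t$.

**Step 2: $\beta$ is constant.** The density of $U_{11}$ under $q(s)\mathbb P_s$ is
$$q(s)\,y^{\alpha(s)-1}(1-y)^{\beta(s)-1}\big/\mathrm B(\alpha(s),\beta(s)).$$
By Hölder's inequality on small intervals, it is log-convex in $s$ for each $y\in(0,1)$. Letting $y\to0$ and $y\to1$ shows that $\alpha$ and $\beta$ are concave. Being positive and concave on $C$, they are nondecreasing in every coordinate.

Put $\gamma=\alpha+\beta$. Then
$$R_k^{e_1}(s+te_1)=\prod_{j=1}^k\frac{\alpha(s-jb\mathbf 1)+t}{\gamma(s-jb\mathbf 1)+t}.$$
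By Lemma C.4, some $R_k^{e_1}$ is a linear combination of its predecessors. Its reduced denominator in $t$ has degree less than $k$, so a cancellation occurs for every $s$ far out. By analyticity, one of the finitely many possible cancellations holds identically. Hence, for some integer $m$ and $B=mb$,
$$\beta(s)=\alpha(s+B\mathbf 1)-\alpha(s).$$
Monotonicity gives $B>0$, and the identity extends to the interior of $C$.

Concavity of $\alpha$ makes $\beta$ nonincreasing along $\mathbf 1$. Since $\beta$ is also nondecreasing in every coordinate, it is constant. The concave function $t\mapsto\alpha(s+t\mathbf 1)-t\beta/B$ is then periodic, hence constant:
$$\alpha(s+t\mathbf 1)=\alpha(s)+t\beta/B.\tag{D.1}$$

**Step 3: The transform of the state noise.** Put $h(z)=\log q(\rho+z)$, a symmetric function, and take $z$ far out. Let $\alpha_1(z)=\alpha(\rho+z)$, and obtain $\alpha_i$ by exchanging $z_1$ and $z_i$. With $\psi=\Gamma'/\Gamma$, the logarithmic mean of a beta variable gives
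$$\partial_ih=\psi(\alpha_i)-\psi(\alpha_i+\beta),\qquad\partial_i\alpha_i=1 .$$
Let $F(x)=\psi'(x)-\psi'(x+\beta)$. Equality of mixed derivatives and (D.1) give, for $i\ne j$ and all $t\ge0$,
$$(\partial_j\alpha_i)\,F(\alpha_i+t)=(\partial_i\alpha_j)\,F(\alpha_j+t).$$
The function $F$ is meromorphic and its rightmost pole is $0$. So at each $z$, either $\alpha_i=\alpha_j$ or both derivatives vanish. By analyticity and symmetry, one of these alternatives holds identically for all pairs.

In the first case, $h$ depends only on $\sum z_i$. Then $\log\Delta_{e_1-\mathbf 1/n}(U)$ has variance zero under $\mathbb P_s$. As in Lemma C.2, this contradicts (A2).

Hence $\alpha_i=z_i+\text{const}$, and (D.1) gives $\beta=B$. Integrating, we obtain
$$q(s)=\text{const}\cdot\prod_i\frac{\Gamma(x_i)}{\Gamma(x_i+mb)},\qquad x_i=s_i+a-\frac{i-1}2,\tag{D.2}$$
for some real $a$. This extends analytically to the interior of $C$. Since $q$ is locally bounded on $C$, the pole $x_n=0$ must lie outside $C$. Thus $a>(n-1)/2$.

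**Step 4: The parameters match.** By (D.2),
$$R_k^{e_1}=\prod_{j=1}^k\frac{x_1-jb}{x_1-jb+mb}.$$
If $m<0$, then $b<0$, and $R_k^{e_1}$ has a pole at $x_1=(k-m)b$ that no predecessor has. This contradicts Lemma C.4. So $m\ge1$, $b>0$, and
$$R_k^{e_1}=\frac{H(x_1-kb)}{H(x_1)},\qquad H(x)=\prod_{l=0}^{m-1}(x+lb).$$
The $m$-th difference in $k$ is a nonzero multiple of $1/H(x_1)$. By (C.4), Theorem 3.4 applies to $\varphi_j=\varphi(u,s+je_1)$ and $r_j=1/H(x_1+j)$, for $s$ far out. Therefore $m=1$, and
$$q_k(s)=\text{const}\cdot\prod_i\frac{\Gamma(x_i-kb)}{\Gamma(x_i)}.$$

**Step 5: The observation noise.** Suppose $\Delta_\nu\in V_{\mathbb C}$ with $\nu\ne0$. Then
$$R_k^\nu=\frac{H_\nu(x-kb\mathbf 1)}{H_\nu(x)},\qquad H_\nu(x)=\prod_i\frac{\Gamma(x_i+\nu_i)}{\Gamma(x_i)}.$$
If some $\nu_i\notin\mathbb N$, the $k$-th numerator has a pole along $x_i=kb-\nu_i$ that no earlier numerator has. This contradicts Lemma C.4.

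So $\nu\in\mathbb N^n$, and $H_\nu$ is a polynomial of degree $p=\sum\nu_i$. The $p$-th difference of $R_k^\nu$ in $k$ is a nonzero multiple of $1/H_\nu$. Apply Theorem 3.4 to $\varphi_j=\varphi(u,s+j\nu)$ and $r_j=1/H_\nu(x+j\nu)$. The denominator has degree $p$ in $j$, so $p=1$. By (F4), $\nu=e_1$.

We know that $\tau\notin V$. Suppose $\tau X_{11}\in V$, and expand (C.2) with $p=1$ and $\nu=e_1$. Since $R_k^{e_1}=(x_1-kb)/x_1$ is affine in $k$, the functions
$$(x_1-kb)\Big(\psi(x_1+1-kb)+\sum_{i\ge2}\psi(x_i-kb)\Big),\qquad k\in\mathbb N,$$
span at most $d+2$ dimensions. But the $k$-th has a pole along $x_2=kb$ that no predecessor has. Thus $\tau X_{11}\notin V$.

By (F4), $V$ consists exactly of the affine functions of $X$. Lemma C.3 and $O(n)$-invariance give
$$\ell(X)=b\log|X|-\lambda\operatorname{tr}X+\text{const}.$$
This is (2.3), and integrability forces $\lambda>0$ and $b>(n-1)/2$.

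Finally, (D.2) now agrees with (2.4). The values of $q$ on an open set determine the law of the Cholesky diagonal of $U$. They therefore determine $q$ on $\rho+i\mathbb R^n$ and, by (F2), the law of $U$. Restoring the scale $c$ gives (2.2). ∎

## Appendix E. Proof of Theorem 3.2

On an irreducible symmetric cone, the gamma and beta integrals of [5, Ch. VII] give the computation of Section 2.3, with the Jordan determinant and trace. This proves sufficiency.

For necessity, Appendices A and C apply with the following notation. Write $G=NAK$, including the real factor in $A$, and let $\mathfrak a$ be the Lie algebra of $A$.

| On $P_n$ | On $M$ |
|---|---|
| $SL(n)$, $SO(n)$, $\det X$ | $G_0$, $K$, $e^\tau$ |
| exponents in $\mathbb R^n$; permutations | $\mathfrak a^*$; the Weyl group |
| $\mathbb R\mathbf 1$; $\sum_i\mu_i$ | the dual of the real factor; the component of $\mu$ in it |
| $\Delta_s$ | $\Delta_s(na\cdot o)=e^{s(\log a)}$ |
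| the twist $(\det X)^{-2/n}X$ | the reflection $\tau\mapsto-\tau$ |

Facts (F1)–(F3) hold in this setting [7, 8, 11], with $\rho$ the half-sum of the restricted roots of $N$, counted with multiplicity. So does (F4), apart from its explicit integrality condition and (2.1), which those appendices do not use. Beyond these facts, they use the polar decomposition, the infinite volume of $M_0$, and the irreducibility of the Weyl group on the Cartan subspace of $G_0$.

If $M=M_0$, the Weyl orbit of $\mu$ sums to zero, contradicting (C.1). So $M=\mathbb R\times M_0$. The proof of Theorem 3.5 gives an irreducible real representation $E^*$ with $\dim E^*\le\dim M$. It is nontrivial on $G_0$, the real factor acts on it by nontrivial dilations, and it has the nonzero $K$-fixed vector $e=\operatorname{ev}(o)$.

We finish with a standard argument from the theory of homogeneous cones. Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition, with $\mathfrak p=\mathbb R\oplus\mathfrak p_0$. Choose an inner product on $E^*$ for which $K$ acts orthogonally and $\mathfrak p$ acts symmetrically.

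The $K$-equivariant map $H\mapsto He$ is nonzero on each of the two inequivalent irreducible summands of $\mathfrak p$, so it is injective. Hence $\dim E^*=\dim M$, and $\Omega=Ge$ is an open cone. For symmetric $H$, the equation $\exp(H)e=e$ implies $He=0$. So $\operatorname{ev}$ identifies $M$ with $\Omega$.

For $g,g'\in G$, the polar decomposition gives
$$\langle ge,g'e\rangle=\langle e,\exp(H)e\rangle>0$$
for some $H\in\mathfrak p$. Thus $\Omega$ lies in its open dual cone $\Omega^*$. That cone is convex, contains no line and is $G$-invariant, so $G$ acts on it by isometries of its canonical Riemannian metric [5, Ch. I].

An open orbit of a group of isometries is also closed. Since $\Omega^*$ is connected, $\Omega=\Omega^*$. Hence $M$ is a homogeneous self-dual convex cone, that is, a symmetric cone. It is irreducible because $G$ is connected and acts irreducibly on $E^*$. The list in the theorem is the classification of these cones [5, Ch. V]. ∎
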